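# Compressing Geometric Alignment Below the Doubling Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Ye showed that two point sets of doubling dimension $\rho$ and diameter $\Delta$ can be compressed to $(2/\epsilon)^\rho$ points each, so that aligning the compressed sets under the Earth Mover's Distance loses only $O(\epsilon)\Delta^2$. We show that the exponent $\rho$ is not optimal. For patterns of equal total weight and every $\rho>2$, we obtain the same guarantee with exponent $\rho-\frac{\rho-2}{4\rho+14}$ in arbitrary Euclidean dimension, and with exponent $\frac{13\rho+2}{14}$ in any fixed Euclidean dimension. The compressed sets also span only about $\epsilon^{-\rho/2}$ dimensions. The main ingredient is that the optimal flow at an optimal rotation must be sparse. We complement this with lower bounds. In arbitrary dimension, the exponent can be lowered by at most an absolute constant. It cannot be lowered at all if the transformation is fixed in advance, or if the total weights are unrestricted.

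## 1 Introduction

Geometric alignment asks for a rigid motion that brings one weighted point set as close as possible to another. Closeness is commonly measured by the Earth Mover's Distance (EMD). High dimensional instances arise in matching the word embeddings of two languages, in comparing biological networks, and in domain adaptation (see Ding and Ye 2019). These instances are large, and alignment methods recompute the EMD many times, so it pays to compress the input first.

Ding and Ye (2019) did this for data of low intrinsic dimension. They replace each pattern by $(2/\epsilon)^\rho$ cluster centers, where $\rho$ is the doubling dimension. Their main theorem says that a $c$-approximate alignment of the centers costs at most
$$c(1+O(\epsilon))\,\mathrm{OPT}+O(c\epsilon)\Delta^2$$
on the original patterns. This size looks like a natural limit, since covering a pattern at resolution $\epsilon\Delta$ can require about $\epsilon^{-\rho}$ points.

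We prove that polynomially fewer points suffice when the total weights are equal and $\rho>2$. Our guarantee is $c\cdot\mathrm{OPT}+(c+1)\epsilon\Delta^2$. As before, each pattern is compressed separately and any alignment method can be run afterwards. The notation $\tilde O$ hides a factor $2^{O(\rho)}\log^4(1/\epsilon)$, and $d$ is the Euclidean dimension.

| | Points per pattern | Dimension spanned |
|---|---|---|
| Ding and Ye | $(2/\epsilon)^\rho$ | up to the number of points |
| Theorem 1, any $d$ | $\tilde O\big(\epsilon^{-\rho+\frac{\rho-2}{4\rho+14}}\big)$ | $\tilde O(\epsilon^{-\rho/2})$ |
| Theorem 1, small $d$ | $\tilde O\big(d^{\frac{\rho-2}{7}}\epsilon^{-\frac{13\rho+2}{14}}\big)$ | $\tilde O(\epsilon^{-\rho/2})$ |

Sections 1.1 and 1.2 give definitions and background. Section 2 proves the compression theorem. Section 3 bounds the running time and derives an additive approximation scheme. Section 4 shows that the best exponent in arbitrary dimension is $\rho-\Theta(1)$, and that a restriction on the total weights is necessary.

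### 1.1 Preliminaries

**Definition 1 (EMD).** Let $A=\{a_i\}$ and $B=\{b_j\}$ be finite sets in $\mathbb R^d$ with nonnegative weights, of totals $W_A$ and $W_B$. A flow is a nonnegative matrix $(f_{ij})$ of total $\min\{W_A,W_B\}$ whose row and column sums do not exceed the corresponding weights. We set
$$\mathrm{EMD}(A,B)=\frac1{\min\{W_A,W_B\}}\min_{f}\sum_{i,j}f_{ij}\|a_i-b_j\|^2 .$$

**Definition 2 (Geometric Alignment).** A rigid transformation is a map $\mathcal T(x)=Rx+v$ with $R$ orthogonal. The goal is to attain $\mathrm{OPT}(A,B)=\min_{\mathcal T}\mathrm{EMD}(A,\mathcal T(B))$.

**Definition 3 (Doubling Dimension).** A set $P$ has doubling dimension at most $\rho$ if each ball of the metric space $P$ can be covered by $2^\rho$ balls of $P$ of half the radius.

When the total weights are equal we normalize them to $1$. A flow is then a probability distribution $\pi$ on pairs $(a,b)$ with prescribed marginals. Write $\bar x$ for the centroid of a pattern $X$, and put $X^\circ=X-\bar x$. Expanding the square gives
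$$\mathrm{EMD}(X,\mathcal T(Y))=\|\bar x-\mathcal T(\bar y)\|^2+\mathrm{EMD}(X^\circ,RY^\circ),\tag{1}$$
$$\mathrm{EMD}(X,RY)=\mathbb E_X\|a\|^2+\mathbb E_Y\|b\|^2-2M_R(X,Y),\tag{2}$$
where $M_R(X,Y)=\max_\pi\mathbb E_\pi\langle a,Rb\rangle$. By linear programming duality,
$$M_R(X,Y)=\min\{\mathbb E_X\varphi+\mathbb E_Y\psi:\ \varphi(a)+\psi(b)\ge\langle a,Rb\rangle\}.\tag{3}$$

If $X$ and $Y$ lie in the unit ball, we always choose optimal potentials $\varphi,\psi$ that are feasible and $1$-Lipschitz on the whole unit ball and have absolute value at most $2$. To obtain them, replace $\psi(b)$ by $\max_{a\in X}(\langle a,Rb\rangle-\varphi(a))$. Then replace $\varphi(a)$ by $\max_{\|b\|\le1}(\langle a,Rb\rangle-\psi(b))$, and add opposite constants so that $\psi(0)=0$.

### 1.2 Existing Results and Our Approach

Cohen and Guibas (1999) introduced an alternating minimization method for alignment, and Ding and Xu (2017) gave an approximation scheme for constant $d$. The closest work to ours is Ding and Ye (2019) and its extension by Ding, Liu and Ye (2022). Both use $(2/\epsilon)^\rho$ points. Beugnot et al. (2021) analyze quantization without transformations through the triangle inequality for $\sqrt{\mathrm{EMD}}$. That argument sharpens the error when the distance is small, but gives the same worst-case exponent.

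For random samples, covering assumptions likewise give the exponent $\rho$ (Weed and Bach 2019; Hundrieser, Staudt and Munk 2022). The latter paper obtains $\rho/2$ on smooth manifolds, which is a much stronger assumption. For alignment, the techniques of Kato and Wang (2025) give the exponent $d/2$ when $d>4$, which helps only if $d<2\rho$.

These methods approximate the EMD at any given transformation. Section 4 shows that such a guarantee forces the exponent $\rho$ on general doubling sets. We therefore ask for less. The compressed instance must never substantially underestimate the cost, and it must be accurate at an *optimal* transformation.

Optimal transformations are special for the following reason. Suppose two distant parts of $A$ each send flow to the same two distant parts of $B$. Flow can then be shifted around this rectangle almost for free, and the shift exerts a torque on $B$. If much of the flow lies in such rectangles, a small rotation lowers the cost. Hence, at an optimal rotation, most of the flow is carried by a graph with no such rectangle. The counting argument of Kővári, Sós and Turán (1954) shows that this graph is sparse.

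Several supporting tools come from earlier work:

- Sampling within clusters goes back to Chen (2009). Prabhu et al. (2026) analyze it through concentration of dual solutions, as we do.
- Forrow et al. (2019) exploit flows made of few blocks for statistical estimation.
- Projection on principal components is standard for coresets (Feldman, Schmidt and Sohler 2013).
- Counting inner product matrices by random projection follows Ben-David, Eiron and Simon (2002).

## 2 The Algorithm and Analysis

In this section $A$ and $B$ have total weight $1$, doubling dimension at most $\rho$ with $\rho>2$, and diameter at most $\Delta$. We scale so that $\Delta=1$. Constants in $O(\cdot)$ are absolute. For $\epsilon\in(0,1/2]$, put
$$\theta=\min\{\epsilon^{1/(4\rho+14)},\,(d^2\epsilon)^{1/14}\},\qquad s=\sqrt\epsilon,\qquad r=\epsilon/\theta,\qquad L=\lceil\log_2(1/\epsilon)\rceil .$$
Note that $\epsilon^{1/14}\le\theta\le1$, and so $\epsilon\le r\le\epsilon^{13/14}$.

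The algorithm of Gonzalez (1985) orders a pattern $P$ by repeatedly taking the point farthest from those already taken. Let $N_P(u)$ be the shortest prefix of this order that has every point of $P$ within distance $u$. These sets are nested, and the pairwise distances in $N_P(u)$ exceed $u$.

**Lemma 1.** For $u\le u'$, at most $(4u'/u)^\rho$ points of $N_P(u)$ lie within distance $u'$ of a given point of $P$. In particular, $|N_P(u)|\le(4/u)^\rho$ for $u\le 1$.

*Proof.* Apply Definition 3 a total of $\lceil\log_2(2u'/u)\rceil$ times. This covers the ball by at most $(4u'/u)^\rho$ balls of radius at most $u/2$. Each contains at most one point of $N_P(u)$. ∎

We compress each $P\in\{A,B\}$ in four steps. Let $C$ be a large absolute constant, and set
$$m_0=\lceil L^2(4/s)^\rho\rceil,\qquad k=\lceil C^\rho L^4\theta^{-2}r^{-\rho}\rceil .$$

1. **Cluster.** Move the weight of each point to its nearest point of $N_P(\epsilon)$. Translate the result, together with the sets $N_P(u)$, so that its centroid is the origin. Call it $P_1$. For $u\ge\epsilon$, assigning each point of $P_1$ to a nearest *center* in $N_P(u)$ partitions $P_1$ into *$u$-cells*.
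2. **Project.** Let $V=\mathrm{span}\,N_P(s)$, and form the second moment matrix of the components of $P_1$ in $V^\perp$. Let $E_P$ be spanned by $V$ and the top $m_0$ eigenvectors of this matrix (all of them, if there are fewer). Project $P_1$ orthogonally on $E_P$ to get $P_2$. Points keep their identities and their cells.
3. **Sample.** From each $r$-cell of $P_2$ of weight $w>0$, draw $\lceil kw\rceil$ independent points with probability proportional to weight. Give each the weight $w/\lceil kw\rceil$. Call the sample $P_3$.
4. **Recenter.** Translate $P_3$ so that its centroid equals that of $P$. The result is $S_P$.

Thus $|S_P|\le k+(4/r)^\rho$ and $\dim E_P\le m:=2m_0$. Both $P_1$ and $P_2$ have centroid $0$ and lie in the unit ball, and their $u$-cells have diameter at most $2u$. For $u\ge s$ the projection fixes $N_P(u)$, so each point of $P_2$ remains within $u$ of its center.

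We first show that Steps 1 and 2 are harmless for every rotation.

**Lemma 2.** For every orthogonal $R$, we have $|\mathrm{EMD}(A^\circ,RB^\circ)-\mathrm{EMD}(A_2,RB_2)|=O(\epsilon)$.

*Proof.* Step 1 moves each centered point by at most $2\epsilon$, which changes each squared distance by $O(\epsilon)$.

For Step 2, write $a\in A_1$ as $a'+x$ and $b\in B_1$ as $b'+y$, where $a',b'$ are the projections. Then $\|x\|,\|y\|\le s$. The matrix in Step 2 has trace at most $s^2=\epsilon$, so
$$\mathbb E\langle x,e\rangle^2\le\epsilon/m_0\quad\text{for every unit vector }e.\tag{4}$$
Since $x\perp a'$ and $y\perp b'$,
$$\|a-Rb\|^2-\|a'-Rb'\|^2=\|x-Ry\|^2-2\langle x,Rb'\rangle-2\langle a',Ry\rangle .$$
The first term is at most $4\epsilon$. By symmetry it suffices to prove $|\mathbb E_\pi\langle x,Rb'\rangle|=O(\epsilon)$ for every flow $\pi$.

Let $u_i=\max\{2^{-i},s\}$ for $0\le i\le i_*:=\lceil\log_2(1/s)\rceil$, and note that $i_*\le L$. Let $b_i$ be the center of the $u_i$-cell of $b$, and put $b_{-1}=0$. The vector $R(b_i-b_{i-1})$ has norm at most $3u_i$. It lies in the fixed subspace $R\,\mathrm{span}\,N_B(u_i)$, which has dimension at most $(4/u_i)^\rho$. By (4), the Cauchy–Schwarz inequality and $\rho>2$,
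$$|\mathbb E_\pi\langle x,R(b_i-b_{i-1})\rangle|\le3u_i\sqrt{(4/u_i)^\rho\epsilon/m_0}\le3s\sqrt{(4/s)^\rho\epsilon/m_0}\le3\epsilon/L .$$
Sum over $i$, and add $|\langle x,R(b'-b_{i_*})\rangle|\le s^2=\epsilon$. ∎

Next we bound the number of essentially different rotations. Put
$$h=\frac\rho2+\frac{2\rho}{\rho+4}.$$
Then $h<5\rho/6$, and hence $\epsilon^{-h}\le r^{-\rho}$.

**Lemma 3.** There is an explicit list of $\exp(\tilde O(\epsilon^{-h}))$ functions on $A_2\times B_2$ with the following property. For every orthogonal $R$, some function in the list is everywhere within $3\epsilon$ of $\langle a,Rb\rangle$.

*Proof.* Let $u=\epsilon^{2/(\rho+4)}\ge s$. Write $a=a_0+a_1$, where $a_0$ is the projection of $a$ on $\mathrm{span}\,N_A(u)$. Write $b=b_0+b_1$ in the same way. Then $\|a_1\|,\|b_1\|\le u$.

Choose orthonormal bases of $E_A$ and $E_B$ that extend bases of these two spans. In these coordinates $\langle a,Rb\rangle=a^\top Xb$, where $X$ has operator norm at most $1$ and at most $m$ rows and columns.

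The part $a^\top Xb-a_1^\top Xb_1$ involves at most $2m(4/u)^\rho$ entries of $X$. Record them to the nearest multiple of $\epsilon/m$. This causes an error of at most $\epsilon$.

For the remaining part we use the Johnson–Lindenstrauss lemma with signs (Achlioptas 2003), in its inner product form. Given $N$ vectors and $\eta\in(0,1]$, there are $J=O(\eta^{-2}\log N)$ vectors $\sigma_i$ with entries $\pm1$ such that all pairs $x,y$ of the given vectors satisfy
$$\Big|\frac1J\sum_i\langle x,\sigma_i\rangle\langle\sigma_i,y\rangle-\langle x,y\rangle\Big|\le\eta\|x\|\|y\|.$$
Apply this to the at most $2(4/\epsilon)^\rho$ vectors $a_1$ and $Xb_1$, with $\eta=\epsilon/u^2$. Then $a_1^\top Xb_1$ is within $\epsilon$ of $\frac1J\sum_i\langle a_1,\sigma_i\rangle\langle X^\top\sigma_i,b_1\rangle$. Record each $\sigma_i$, and record the entries of $X^\top\sigma_i$ to the nearest multiple of $\epsilon/m$. This adds an error of at most $\epsilon$.

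We recorded $O(m(4/u)^\rho+mJ)$ numbers of $O(\rho L)$ bits each. Since $u^{-\rho}=\eta^{-2}=\epsilon^{-2\rho/(\rho+4)}$, the record has $\tilde O(\epsilon^{-h})$ bits. The list consists of the functions defined by all possible records. ∎

The next lemma is the heart of the argument. For the analysis only, rotate $B$ so that $R=I$ maximizes $M_R(A_2,B_2)$. Fix a flow $\pi$ attaining $M_I(A_2,B_2)$. A *block* is a pair formed by an $s$-cell of $A_2$ and an $s$-cell of $B_2$. We name a block by its centers $(p,q)$.

**Lemma 4.** There is a set $\mathcal G$ of at most $2^{O(\rho)}r^{-\rho}$ blocks that carries at least $1-\theta$ of the flow $\pi$.

*Proof.* We begin with a consequence of the optimality of the rotation.

**Claim 1.** Let $\pi'$ be a flow, let $\eta=\mathbb E_\pi\langle a,b\rangle-\mathbb E_{\pi'}\langle a,b\rangle$, and let $\Omega$ be skew-symmetric with operator norm at most $1$. Then $|\mathbb E_{\pi'}\langle a,\Omega b\rangle|\le\sqrt{2\eta}$. In particular, $\mathbb E_\pi\langle a,\Omega b\rangle=0$.

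To see this, put $\xi=\mathbb E_{\pi'}\langle a,\Omega b\rangle$. The matrix $e^{\xi\Omega}$ is orthogonal, and $\|e^{\xi\Omega}-I-\xi\Omega\|\le\xi^2/2$. Therefore
$$\mathbb E_\pi\langle a,b\rangle\ge\mathbb E_{\pi'}\langle a,e^{\xi\Omega}b\rangle\ge\mathbb E_{\pi'}\langle a,b\rangle+\xi^2-\xi^2/2,$$
which proves the claim.

*Packing rectangles.* Let $t=40\theta^2$, so that $t\ge40s$. A *rectangle* $Q$ consists of four blocks $\{p,p'\}\times\{q,q'\}$ such that both $u_Q=p-p'$ and $v_Q=q-q'$ have length at least $t$.

Choose numbers $y_Q\ge0$ of maximum sum, subject to the following constraint: for every block, the sum of $y_Q$ over the rectangles containing it is at most its $\pi$-mass. Let $\mathcal G$ be the set of blocks whose constraint is strict. By maximality, $\mathcal G$ contains no rectangle. The mass outside $\mathcal G$ is at most $4\sum_Qy_Q$, and $4\sum_Qy_Q\le1$.

*The size of $\mathcal G$.* Each side has at most $N=(4/s)^\rho$ centers. By Lemma 1, at most $Nt^\rho$ of them lie within $t$ of a given one. View $\mathcal G$ as a bipartite graph. Count the triples $(p,p',q)$ with $(p,q),(p',q)\in\mathcal G$ and $\|p-p'\|\ge t$. Their number is at least
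$$\sum_q\deg(q)\,(\deg(q)-Nt^\rho)\ge|\mathcal G|^2/N-|\mathcal G|Nt^\rho .$$
The common neighbors of such $p,p'$ are pairwise closer than $t$, so the number is also at most $N^2\cdot Nt^\rho$. It follows that
$$|\mathcal G|\le N^2(t^\rho+t^{\rho/2})\le2^{O(\rho)}(\theta/\epsilon)^\rho .$$

*Shifting flow around a rectangle.* It remains to show that $4\sum y_Q\le\theta$. We consider only rectangles with $y_Q>0$ and may assume that there is one. In particular $t\le1$. Put
$$\ell_Q=\max\{\|u_Q\|,\|v_Q\|\},\qquad Y=\sum_Qy_Q\ell_Q\le\tfrac14 .$$

Draw $(a,b)$ and $(a',b')$ independently from $\pi$ conditioned on the blocks $(p,q)$ and $(p',q')$. Remove $y_Q$ times the laws of $(a,b)$ and $(a',b')$ from $\pi$, and add $y_Q$ times the laws of $(a,b')$ and $(a',b)$. We call this a *switch*. The other diagonal of $Q$ gives a second switch. Switches preserve the marginals. By the packing constraints, we may perform one switch in every rectangle simultaneously.

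Let $X$ be any matrix of operator norm at most $1$. The first switch changes $\mathbb E\langle a,Xb\rangle$ by $-y_Q\,\mathbb E\langle a-a',X(b-b')\rangle$. Here $a-a'$ is within $2s$ of $u_Q$, and $b-b'$ is within $2s$ of $v_Q$. Treating the second switch in the same way, we see that the two changes are
$$y_Q\big(-\langle u_Q,Xv_Q\rangle+e_1\big)\quad\text{and}\quad y_Q\big(\langle u_Q,Xv_Q\rangle+e_2\big),\qquad|e_1|,|e_2|\le8s\ell_Q.\tag{5}$$
For $X=I$ neither change is positive, because $\pi$ is optimal. Hence
$$|\langle u_Q,v_Q\rangle|\le8s\ell_Q\le\|u_Q\|\|v_Q\|/5,\tag{6}$$
and either switch lowers $\mathbb E\langle a,b\rangle$ by at most $16s\ell_Qy_Q$.

*Finding a rotation.* Let $\Pi$ be the orthogonal projection on the span of $N_A(t/10)\cup N_B(t/10)$. The dimension $D$ of this span is at most $\min\{d,2\theta^{-2\rho}\}$. By the definition of $\theta$, either $s=\theta^{2\rho+7}$ or $ds=\theta^7$. In both cases
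$$Ds\le2\theta^7.\tag{7}$$

We have $\|u_Q-\Pi u_Q\|\le t/5\le\|u_Q\|/5$, and likewise for $v_Q$. So the projections retain at least $24/25$ of the squared lengths. By (6), their inner product has absolute value at most $\frac6{25}\|u_Q\|\|v_Q\|$. They therefore span a parallelogram of area at least $\|u_Q\|\|v_Q\|/2\ge t\ell_Q/2$. In particular $D\ge2$.

Apply Lemma 6 of the Appendix in the range of $\Pi$, and average over the rectangles. This gives one skew-symmetric $\Omega$ of norm at most $1$ with
$$\sum_Qy_Q|\langle u_Q,\Omega v_Q\rangle|\ge\frac{tY}{4\sqrt D}.$$
In each rectangle, perform the switch whose main term in (5) is nonnegative for $X=\Omega$. The resulting flow $\pi'$ has $\eta\le16sY$. Claim 1 now gives
$$\frac{tY}{4\sqrt D}-8sY\le\mathbb E_{\pi'}\langle a,\Omega b\rangle\le\sqrt{32sY}.$$
Since $8sY\le4\sqrt{sY}$, we get $tY/(4\sqrt D)\le10\sqrt{sY}$, that is, $Y\le1600Ds/t^2$. Finally, by (7),
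$$4\sum_Qy_Q\le\frac{4Y}t\le\frac{6400\,Ds}{t^3}=\frac{Ds}{10\,\theta^6}\le\theta.\qquad∎$$

We can now prove the main result.

**Theorem 1.** Let $A,B\subset\mathbb R^d$ have equal total weights, diameters at most $\Delta$, and doubling dimensions at most $\rho$, where $\rho>2$. Let $\epsilon\in(0,1/2]$. One can compress $A$ and $B$ separately into weighted sets $S_A$ and $S_B$, each having
$$\tilde O\Big(\epsilon^{-\rho}\cdot\min\big\{\epsilon^{\frac{\rho-2}{4\rho+14}},\ (d^2\epsilon)^{\frac{\rho-2}{14}}\big\}\Big)$$
points in a flat of dimension $\tilde O(\epsilon^{-\rho/2})$, such that the following hold with probability at least $1-\epsilon$.

(i) $\mathrm{EMD}(A,\mathcal T(B))\le\mathrm{EMD}(S_A,\mathcal T(S_B))+\epsilon\Delta^2$ for every rigid transformation $\mathcal T$.

(ii) $\mathrm{OPT}(S_A,S_B)\le\mathrm{OPT}(A,B)+\epsilon\Delta^2$.

Consequently, for every $c\ge1$, every $c$-approximate alignment $\tilde{\mathcal T}$ of $(S_A,S_B)$ satisfies
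$$\mathrm{EMD}(A,\tilde{\mathcal T}(B))\le c\cdot\mathrm{OPT}(A,B)+(c+1)\epsilon\Delta^2 .$$

*Proof.* The size bounds follow from $k=\tilde O(\epsilon^{-\rho}\theta^{\rho-2})$ and the value of $m$. It suffices to prove (i) and (ii) with error $O(\epsilon)$, since we may then divide $\epsilon$ by a constant.

*Concentration.* Give each sampled point $a_i\in A_3$ an independent partner $b_i$, drawn from $\pi$ conditioned on $a_i$. For a function $F$ on the support of $\pi$, put $\hat{\mathbb E}_AF=\sum_iw_iF(a_i,b_i)$, where $w_i$ is the weight of $a_i$. This random variable has mean $\mathbb E_\pi F$.

Call $F$ *tame* if it varies by at most $5r$ over the pairs whose first point lies in any one $r$-cell. Every $2$-Lipschitz function of $a$ is tame. Since $\sum w_i^2\le1/k$, Hoeffding's inequality shows that a tame $F$ satisfies
$$|\hat{\mathbb E}_AF-\mathbb E_\pi F|\le\epsilon\tag{8}$$
except with probability $2\exp(-2k\theta^2/25)$. We define $\hat{\mathbb E}_B$ and tameness for $B$ symmetrically.

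For each function in the list of Lemma 3 that approximates some orthogonal matrix, fix one such matrix as a *representative*. Add $I$ to the representatives. For each representative, fix optimal potentials in (3) for $(A_2,B_2)$. We require (8), and its analogue for $B$, for the following functions:

- the squared norm and all of these potentials;
- all tame functions of the form $F(a,b)=\min\{\alpha,\beta\}$, where $\alpha$ depends only on the $r$-cell of $a$ and $\beta$ depends only on the block of $(a,b)$. Here $\alpha$ and $\beta$ are multiples of $\epsilon$ in $[-5,5]$, except that $\beta=\infty$ outside $\mathcal G$.

This family does not depend on the sample. By Lemmas 1, 3 and 4, it has $\exp(2^{O(\rho)}L^4r^{-\rho})$ members. Since $k\theta^2\ge C^\rho L^4r^{-\rho}$, all the requirements hold with probability at least $1-\epsilon/2$ when $C$ is large.

The centroids of $A_3$ and $B_3$ have expected squared norm at most $4r^2/k\le\epsilon^2/4$. By Markov's inequality, both have squared norm at most $\epsilon$ with probability at least $1-\epsilon/2$. Assume that all of these events occur.

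*Arbitrary rotations.* Given $R$, there is a representative $R_0$ with $|\langle a,(R-R_0)b\rangle|\le6\epsilon$ on $A_2\times B_2$. Its potentials are feasible for the samples. So (3) and (8) give $M_{R_0}(A_3,B_3)\le M_{R_0}(A_2,B_2)+2\epsilon$. Therefore
$$M_R(A_3,B_3)\le M_R(A_2,B_2)+14\epsilon\quad\text{for all }R.\tag{9}$$

*The optimal rotation.* Let $(\varphi,\psi)$ be the fixed potentials for $M_I(A_2,B_2)$, and let $(\hat\varphi,\hat\psi)$ be optimal potentials for $M_I(A_3,B_3)$. The slack
$$H(a,b)=\varphi(a)+\psi(b)-\langle a,b\rangle$$
is nonnegative and vanishes on the support of $\pi$. The functions $f=\varphi-\hat\varphi$ and $g=\psi-\hat\psi$ are $2$-Lipschitz and bounded by $4$ in absolute value. They satisfy $f(a)+g(b)\le H(a,b)$ everywhere. If $(a,b)$ and $(a',b')$ are support pairs in the same block, then
$$f(a)+g(b')\le H(a,b')+H(a',b)=\langle a-a',b-b'\rangle\le4\epsilon.\tag{10}$$

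Let $\alpha$ be the maximum of $f$ on an $r$-cell. Let $\beta$ be the maximum of $f(a)$ over the support pairs of a block of $\mathcal G$. Round both up to multiples of $\epsilon$, and put $F=\min\{\alpha,\beta\}$. Then $f(a)\le F(a,b)\le f(a)+5r$. On each $r$-cell, the values of $F$ lie between $\min f$ and $\max f+\epsilon$. So $F$ is tame and belongs to our family. Define $F'$ from $g$ in the same way.

On the blocks of $\mathcal G$, inequality (10) gives $F+F'\le6\epsilon$. On the rest of the support, $F+F'\le f(a)+g(b)+10r\le10r$. By Lemma 4,
$$\mathbb E_\pi(F+F')\le6\epsilon+10r\theta=16\epsilon.$$
Using (8) four times, we obtain
$$\begin{aligned}M_I(A_3,B_3)&=\hat{\mathbb E}_A(\varphi-f)+\hat{\mathbb E}_B(\psi-g)\\&\ge\hat{\mathbb E}_A(\varphi-F)+\hat{\mathbb E}_B(\psi-F')\ \ge\ M_I(A_2,B_2)-20\epsilon.\end{aligned}\tag{11}$$

*Combining the bounds.* The second moments are preserved up to $\epsilon$. So (2), (9) and (11) give
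$$\mathrm{EMD}(A_2,RB_2)\le\mathrm{EMD}(A_3,RB_3)+O(\epsilon)\quad\text{for all }R,$$
$$\mathrm{EMD}(A_3,B_3)\le\min_R\mathrm{EMD}(A_2,RB_2)+O(\epsilon).$$
By Lemma 2, we may replace $(A_2,B_2)$ by $(A^\circ,B^\circ)$. By (1) and the bound on the sample centroids, we may replace $(A_3,B_3)$ by $(S_A^\circ,S_B^\circ)$ at a cost of $4\epsilon$. Step 4 makes the translation term in (1) identical for $(A,B)$ and $(S_A,S_B)$. This proves (i) and (ii).

The last assertion follows by applying (i), then the definition of $\tilde{\mathcal T}$, and then (ii). ∎

Theorem 1 justifies the following procedure.

> **Algorithm 1.** *Input:* $A$, $B$, $\rho$, $\epsilon$.
>
> (a) Compute $S_A$ and $S_B$ by Steps 1–4.
>
> (b) Run any alignment method on $(S_A,S_B)$.
>
> (c) Return its transformation $\tilde{\mathcal T}$ and, if needed, an optimal flow between $A$ and $\tilde{\mathcal T}(B)$.

## 3 The Time Complexity

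Let $n=\max\{|A|,|B|\}$. We count arithmetic operations and charge cubic time for a singular value decomposition.

**Step 1** takes $O(nd(4/\epsilon)^\rho)$ time. This is the clustering step of Ding and Ye.

**Steps 2–4** work on at most $(4/\epsilon)^\rho$ points and take $d(2/\epsilon)^{O(\rho)}$ time, independently of $n$.

**The alignment** can be carried out, after centering, in the space $E_A+E_B$ of dimension at most $2m$. Indeed, the best rotation for a fixed flow comes from the singular value decomposition of $\mathbb E[ab^\top]$ (Schönemann 1966), and this matrix is supported on that space.

To obtain a guarantee without an external solver, one could solve the instance of Ding and Ye exactly by enumerating the vertices of its flow polytope. This takes $\exp(\tilde O(\epsilon^{-\rho}))$ time. Our lemmas nearly halve this exponent for large $\rho$.

**Theorem 2.** Under the assumptions of Theorem 1, a rigid transformation of cost at most $\mathrm{OPT}(A,B)+\epsilon\Delta^2$ can be found deterministically in time
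$$2^{O(\rho)}\epsilon^{-\rho}nd+O(d^3)+\exp\big(\tilde O(\epsilon^{-h})\big),\qquad h<\min\{5\rho/6,\ \rho/2+2\}.$$

*Proof.* Compute $A_2$ and $B_2$. For each function in the list of Lemma 3, find a flow that maximizes its mean, and then find the best rotation for that flow. Keep the pair with the largest value of $\mathbb E\langle a,Rb\rangle$.

One listed function is within $3\epsilon$ of $\langle a,Rb\rangle$ for an optimal $R$. The value found is therefore at least $\max_RM_R(A_2,B_2)-6\epsilon$. Extend the rotation to $\mathbb R^d$, and choose the translation that matches the centroids. By (1), (2) and Lemma 2, the cost is at most $\mathrm{OPT}(A,B)+O(\epsilon)$. Now rescale $\epsilon$. ∎

## 4 Lower Bounds

A *summary* is a bit string computed from $A$ alone, possibly with shared randomness. It *estimates* a quantity if a decoder that sees the summary and all of $B$ can output the quantity within $\epsilon\Delta^2$, with probability at least $3/4$. After rounding, the set $S_A$ of Theorem 1 estimates $\mathrm{OPT}(A,B)$, by (i) and (ii). So does the compression of Ding and Ye.

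**Theorem 3.** Fix an integer $\rho\ge3$ and a real $\zeta>0$, and consider patterns of doubling dimension at most $\rho$. The following hold for all sufficiently small $\epsilon$.

(a) If $\rho\ge17$, estimating $\mathrm{OPT}(A,B)$ requires $\Omega(\epsilon^{-(\rho-16)})$ bits, even when $W_A=W_B$ and $d\le1/\epsilon$.

(b) Estimating $\mathrm{EMD}(A,B)$ requires $\Omega(\epsilon^{-(\rho-\zeta)})$ bits, even when $W_A=W_B$ and $d\le\epsilon^{-\zeta}$.

(c) For unrestricted total weights, estimating $\mathrm{OPT}(A,B)$ requires $\Omega(\epsilon^{-(\rho-\zeta)})$ bits, even when $d\le\epsilon^{-\zeta}$.

Suppose coordinates and weights are stored with $O(\log(1/\epsilon))$ bits each. Then (a) shows that $\epsilon^{-(\rho-17)}$ points are needed, up to a logarithmic factor. Parts (b) and (c) exclude every exponent below $\rho$ in their settings.

The notation below is independent of Section 2. Fix an integer $j\ge3$. Implicit constants may depend on $\rho$ and $j$. For a large integer $K$, put
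$$\lambda=2(1+1/j),\qquad\tau=\lambda^{-K}/K,\qquad\Sigma=[2^\rho]^K,\qquad Q=|\Sigma|.$$
For large $K$ we have $\tau^{-\rho(1-2/j)}\le Q\le\tau^{-\rho}$. Consecutive values of $\tau$ differ by a bounded factor, so it suffices to treat $\epsilon$ equal to a fixed power of $\tau$.

There are unit vectors $z(x)\in\mathbb R^{2Q}$, for $x\in\Sigma$, such that $\|z(x)-z(y)\|=\lambda^{-i}$ whenever $x\ne y$ have a longest common prefix of length $i$. To construct them, use one coordinate for each possible prefix. Give $z(x)$ the entry $\gamma_i$ at its prefix of length $i$, where $\gamma_0^2=1/2$ and $2\sum_{i'>i}\gamma_{i'}^2=\lambda^{-2i}$ for $0\le i<K$.

We reduce from *Boolean Hidden Hypermatching*. Alice has a string $\chi\in\{0,1\}^n$. Bob has a partition of $[n]$ into sets of size $t$, with one bit for each set. Either every bit equals the parity of $\chi$ on its set, or none does. For fixed $t\ge2$ with $2t\mid n$, deciding which case holds with error $1/4$ requires a one-way message of $\Omega(n^{1-1/t})$ bits (Verbin and Yu 2011). Bury and Schwiegelshohn (2015) used this problem for lower bounds on matching size, and our graph is in the same spirit.

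We take $n=Q^j/2$ and let $t$ be a power of two in $[j,2j)$. The bound becomes
$$\Omega(Q^{j-1})=\Omega(\tau^{-\rho(j-3)}).\tag{12}$$

**Lemma 5.** Alice and Bob can separately construct patterns $A_0,B_0\subset\mathbb R^q$, with $q=O(Q)$, that have total weight $1$, centroid $0$, diameter $O(1)$ and doubling dimension at most $\rho$, and that satisfy the following.

1. For a number $e_*$ known to Bob, $\mathrm{EMD}(A_0,B_0)=e_*$ in one case and $\mathrm{EMD}(A_0,B_0)\ge e_*+\Omega(\tau^{j+7})$ in the other.
2. For all $a\in A_0$ and $b\in B_0$, the coordinates satisfy $\sum_{c=1}^q|a_cb_c|=O(\tau^{j+5})$.

*Proof.* *The graph.* Identify $\Sigma^j$ with $[n]\times\{0,1\}$ by splitting off the last bit. Alice's permutation sends $(i,b)$ to $(i,b\oplus\chi_i)$. Bob's permutation advances $i$ cyclically within its set. Applying the two alternately, $t$ times each, adds to $b$ the parity of $\chi$ on the set containing $i$.

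Every permutation of $\Sigma^j$ is a composition of $2j-1$ permutations that change only coordinate $1,2,\dots,j,\dots,2,1$, respectively (Beneš 1965). After inserting identities, the whole process becomes a sequence $\pi_1,\dots,\pi_\Lambda$, where $\Lambda=O(1)$ is odd. Alice knows the odd terms and Bob knows the even terms. Each $\pi_l$ changes only a coordinate $i_l$ that is fixed in advance.

For $1\le l\le\Lambda$, layer $l$ has one vertex for each $x\in\Sigma^j$, with *left label* $x$ and *right label* $\pi_l(x)$. Layer $0$ has $n$ vertices, with both labels equal to $(i,0)$. Layer $\Lambda+1$ has $n$ vertices, with both labels equal to $(i,w_i)$, where $w_i$ is Bob's bit for the set containing $i$. A vertex of layer $l$ is adjacent to a vertex of layer $l+1$ if the right label of the first equals the left label of the second.

Alice owns the odd layers and Bob owns the even layers. Each has $(\Lambda+1)n$ vertices, which we weight uniformly. Layers $1,\dots,\Lambda$ form $2n$ disjoint paths, each with one more vertex of Alice than of Bob.

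- If no bit equals its parity, each path is extended at exactly one end. The graph then has a perfect matching.
- If every bit equals its parity, $n$ paths are not extended at all. Every flow then puts mass at least $1/(\Lambda+1)$ on nonadjacent pairs.

*The points.* Give a vertex of layer $l$ with left label $x$ a word $\omega_0\dots\omega_{j+1}$ over $\Sigma$. The symbol $\omega_0$ encodes $l$. The symbol $\omega_1$ is coordinate $i_l$ of the right label, or a fixed symbol in the two end layers. The remaining symbols are $x_1,\dots,x_j$ for Alice and $x_j,\dots,x_1$ for Bob.

The point of this vertex has components in mutually orthogonal copies of $\mathbb R^{2Q}$, of two kinds.

- For each position $p$, it has the component $\tau^pz(\omega_p)$ in a copy used only by its owner.
- There are shared copies $H_{l,i}$ for $0\le l\le\Lambda$ and $1\le i\le j$. The vertex places the $z$-vector of the $i$-th symbol of its left label in $H_{l-1,i}$, and that of its right label in $H_{l,i}$, whenever these copies exist. These components are scaled by $\tau^{i+2}$ for Alice and by $\tau^{j+3-i}$ for Bob.

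A shared component of scale $\tau^{p+1}$ is determined by $\omega_0,\dots,\omega_p$. So Lemma 7(1) of the Appendix bounds the doubling dimension by $\rho$.

In every shared copy the two scales multiply to $\tau^{j+5}$. A point of Alice and a point of Bob therefore have inner product $j\tau^{j+5}$ if they are adjacent. Otherwise their inner product is at most $(j-\tau^2/2)\tau^{j+5}$, since distinct $z$-vectors are at least $\tau$ apart.

In each of Alice's layers, both labels are uniformly distributed. Hence her centroid and second moment do not depend on $\chi$. Center both patterns. Property 1 now follows from (1) and (2). Property 2 holds because there are $O(1)$ shared copies, and centering at most doubles the scale in each. ∎

*Proof of Theorem 3.* **Part (b).** Take $\epsilon=\tau^{j+8}$ in Lemma 5. By (12), the exponent is $\rho(j-3)/(j+8)$, and the dimension is $O(\tau^{-\rho})$. Choose $j$ large.

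**Part (a).** We embed many copies of $(A_0,B_0)$ so that no rotation can improve them appreciably on average. Take $j=\rho^2$ and $n_0=\lfloor\rho/3\rfloor\ge\rho/4$. Let $D=\Theta(\tau^{-(j+\rho+8)})$ be a power of two, and identify $[q]$ with a subset of the field $\mathbb F_D$.

We work in $\mathbb R^{n_0}\oplus\mathbb R^{qD}$, where the second summand has basis $e_{c,u}$ for $c\in[q]$ and $u\in\mathbb F_D$. Choose $O(D^2)$ distinct *sites* from a grid in $[0,1]^{n_0}$ of spacing $\delta=\Theta(D^{-2/n_0})=\Omega(\tau^{8\rho+12})$. Put $\sigma=\tau^{8\rho+13}=o(\delta)$. Each pattern has three groups of clusters, each of total weight $1/3$.

- *Heavy sites.* The origin and the standard basis vectors of $\mathbb R^{n_0}$ carry single points, with weights proportional to $1,\dots,n_0+1$.
- *Anchors.* For each $e=e_{c,u}$, one site $g$ carries the points $g+2\sigma e$ and $g-\sigma e$, with weights in ratio $1:2$. All anchors have the same weight.
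- *Copies.* For each $p\in\mathbb F_D^2$, let $U_p$ be the linear isometry that maps the $c$-th basis vector of $\mathbb R^q$ to $e_{c,\,p_1+cp_2}$. One site $g$ carries $g+\sigma U_pA_0$ in $A$ and $g+\sigma U_pB_0$ in $B$. All copies have the same weight.

By Lemma 7(2), both patterns have doubling dimension at most $\rho$. The identity transformation shows that
$$\mathrm{OPT}(A,B)\le\tfrac{\sigma^2}3\mathrm{EMD}(A_0,B_0)=O(\sigma^2).$$

Let $\mathcal T$ be optimal, with linear part $R$. By Markov's inequality, all but an arbitrarily small constant fraction of the optimal flow travels distance $O(\sigma)$. The clusters at non-heavy sites have weight $o(1)$. So each heavy site is mapped within $O(\sigma)$ of a heavy site of at least the same weight. This assignment is injective and the weights are distinct, so it is the identity.

Every site is an affine combination of the heavy sites with bounded coefficients. Hence $\mathcal T$ moves every site by $O(\sigma)$. The two patterns have equal weight at each site, so any flow between different sites could be rematched within sites at lower cost. The optimal flow therefore stays within sites. Every cluster is centered at its site, so by (1) we may discard the translation at each site when bounding the cost from below.

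For a basis vector $e=e_{c,u}$, put $\kappa_e=\langle e,Re\rangle$, and let $Z=\sum_e(1-\kappa_e)$. Per unit weight, the anchor of $e$ costs at least
$$\sigma^2\big(4-2\max\{2\kappa_e,-\kappa_e\}\big)\ge\sigma^2(1-\kappa_e).$$

Let $Z_p$ be the trace of $I-U_p^\top RU_p$, and let $Y_p$ be the Frobenius norm of its off-diagonal part. By property 2, for all $a\in A_0$ and $b\in B_0$,
$$|\langle U_pa,RU_pb\rangle-\langle a,b\rangle|\le O(\tau^{j+5})Z_p+O(Y_p).$$
The average of $Z_p$ over $p$ is $Z/D$. The off-diagonal entries of $R$ on $\mathbb R^{qD}$ have squared sum at most $\sum_e(1-\kappa_e^2)\le2Z$, and each occurs for at most one $p$. So the average of $Y_p$ is at most $\sqrt{2Z}/D$.

Since $q\tau^{j+5}=o(1)$, we conclude that
$$\frac3{\sigma^2}\mathrm{OPT}(A,B)\ge\mathrm{EMD}(A_0,B_0)+\frac Z{2qD}-O\Big(\frac{\sqrt Z}D\Big)\ge\mathrm{EMD}(A_0,B_0)-O(q/D).$$
Here $q/D=O(\tau^{j+8})$. The two cases thus differ in $\mathrm{OPT}$ by $\Omega(\sigma^2\tau^{j+7})$, while $\Delta=O(1)$. They can be distinguished with $\epsilon=\tau^{\rho^2+16\rho+34}$. By (12), the exponent is
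$$\frac{\rho(\rho^2-3)}{\rho^2+16\rho+34}\ge\rho-16 .$$
The dimension is $O(\tau^{-(\rho^2+2\rho+8)})\le1/\epsilon$.

**Part (c).** Alice has a nonempty set $X\subseteq\Sigma^j$, and Bob must decide whether his word $x$ belongs to it. This is the Index problem, which requires $\Omega(Q^j)$ bits (Kremer, Nisan and Ron 1999).

For $y\in\Sigma^j$, let $c_y=(z(y_1),\tau z(y_2),\dots,\tau^{j-1}z(y_j))$. In $O(\log Q)$ further coordinates, choose unit vectors $u_y$ with $|\langle u_y,u_{y'}\rangle|\le1/2$ for $y\ne y'$; normalized random sign vectors suffice. All these vectors lie in a space $\mathbb R^q$ with $q=O(Q)$ and standard basis $e_1,\dots,e_q$. Let $g$ be orthogonal to this space and have length $1000$. Put $\beta=\tau^j/2$ and $w=1/(8q)$, and define anchors
$$k_0=-2g,\qquad k_i=ig+e_i\quad(1\le i\le q),\qquad k_{q+1}=(q+1)g.$$

The pattern $B$ consists of the anchors, each of weight $1$, and two *probes* $c_x\pm u_x$, each of weight $w$. The pattern $A$ consists of the anchors and the cluster $\{c_y\pm\beta u_y:y\in X\}$, and every one of its points has weight $W_B$. Lemma 7 bounds both doubling dimensions by $\rho$, if we treat the sign as one more symbol. The scaled cost $W_B\cdot\mathrm{EMD}(A,\mathcal T(B))$ is the weighted sum of squared distances from $\mathcal T(B)$ to the nearest points of $A$.

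If $x\in X$, the identity has scaled cost at most $2w(1-\beta)^2$. If $x\notin X$, we claim that every $\mathcal T$ has scaled cost at least $2w(1-\beta)$.

We may assume that every transformed anchor is within distance $1$ of $A$. Then $k_0$ and $k_{q+1}$ land within distance $1$ of $k_0$ and $k_{q+1}$, in some order. If they were exchanged, $k_q$ would land within distance $2$ of $-g$, which is far from $A$. So they are not exchanged. It follows that the nearest point to $\mathcal T(k_i)$ is $k_i$, and that the nearest points to the transformed probes lie in the cluster.

Let $\eta=\max_i\|\mathcal T(k_i)-k_i\|$. Points of the segment from $k_0$ to $k_{q+1}$ move by at most $\eta$. Hence $\|Re_i-e_i\|\le2\eta$ and $\|Ru_x-u_x\|\le2\eta\sqrt q$. Let $v$ be half the difference of the two points nearest to the transformed probes. Since $x\notin X$, we have $\langle u_x,v\rangle\le\beta/2$. The scaled cost is therefore at least
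$$\eta^2+2w\|Ru_x-v\|^2\ge\eta^2+2w\big(1-\beta-\|Ru_x-u_x\|^2\big)\ge2w(1-\beta).$$

The two cases thus differ in $\mathrm{OPT}$ by $\Omega(\tau^j/q^2)$, while $\Delta=O(q)$. We may take $\epsilon=\tau^{j+4\rho+1}$. Since $Q^j\ge\tau^{-\rho(j-2)}$ and $d=O(\tau^{-\rho})$, choosing $j$ large completes the proof. ∎

## 5 Conclusion

For patterns of equal total weight and doubling dimension $\rho>2$, alignment can be compressed to polynomially fewer points than the $(2/\epsilon)^\rho$ of Ding and Ye. The saving comes from the optimality of the rotation and is unavailable for the EMD itself. The improvement is asymptotic, and we have neither optimized the factor $2^{O(\rho)}$ nor run experiments. For large $\rho$, the best possible saving in the exponent lies between $1/4-o(1)$ and an absolute constant. Its exact value remains open, as does the range $\rho\le2$.

## Appendix

**Lemma 6.** For $D\ge2$ there is a random skew-symmetric $D\times D$ matrix $\Omega$ of operator norm at most $1$ with the following property. If $u$ and $v$ span a parallelogram of area $S$, then $\mathbb E|\langle u,\Omega v\rangle|\ge S/(2\sqrt D)$.

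*Proof.* Let $J$ be block diagonal with $\lfloor D/2\rfloor$ planar quarter turns, and one zero if $D$ is odd. Put $\Omega=O^\top JO$ for a uniformly random orthogonal matrix $O$. By bilinearity and skew-symmetry, we may assume that $u$ and $v$ are orthonormal.

Given $Ov$, the vector $Ou$ is uniform on the unit sphere of $(Ov)^\perp$, and this subspace contains $JOv$. By writing a Gaussian vector as its length times its direction, we see that a coordinate of such a unit vector has mean absolute value at least $0.79/\sqrt D$. Also
$$\mathbb E\|JOv\|\ge\mathbb E\|JOv\|^2=2\lfloor D/2\rfloor/D\ge2/3.$$
The product of these two bounds exceeds $1/(2\sqrt D)$. ∎

**Lemma 7.** In the notation of Section 4, the following sets have doubling dimension at most $\rho$ when $K$ is large.

(1) A set indexed by distinct words of a fixed length over $\Sigma$, with the following property. If two words first differ at position $p\ge0$, where they have symbols $x$ and $y$, then the distance between their points lies between $\tau^p\|z(x)-z(y)\|$ and $\tau^p\|z(x)-z(y)\|+O(\tau^{p+1})$.

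(2) A union of clusters, each of doubling dimension at most $\rho$ and each within $\delta/300$ of its own site. The sites are pairwise at least $\delta$ apart and lie in a subspace of dimension $n_0\le\rho/3$.

*Proof.* (1) Read each word as a string of digits in $[2^\rho]$. For $\nu=pK+i$ with $0\le i<K$, put $d_\nu=\tau^p\lambda^{-i}$. Two points whose longest common prefix has $\nu$ digits are at distance between $d_\nu$ and $(1+1/j)d_\nu$. Moreover, $(1+1/j)d_{\nu+1}\le d_\nu/2$.

Consider a ball of radius $2u$ with more than one point. Let $\nu$ be the least number of leading digits that one of its points shares with its center. Then $d_\nu\le2u$. The next digit splits the ball into at most $2^\rho$ parts, each of diameter at most $d_\nu/2\le u$.

(2) A ball of radius $2u$ that lies in one cluster is covered by assumption. If it meets two clusters, then $\delta/300\le u/100$, and the sites of all clusters it meets lie in a ball of radius $2.02u$. By a volume comparison, a maximal $0.9u$-separated subset of these sites has at most $6^{n_0}\le2^\rho$ members. Choose one point from the cluster of each member. The balls of radius $u$ around these points form the required cover. ∎
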